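\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LADS}{\textsc{LADS}}

\title{When Can a Lossless Defense Prevent a Lossless Student?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless anti-distillation sampling couples the randomness of different accounts so that each account, on average over a secret key, sees exactly the teacher. We judge the student by the same standard. Its \emph{bias} is the total variation distance from the teacher to the student's response law, averaged over the key and the training randomness. We study how much bias a lossless defense can force on a computationally unbounded distiller with $K$ accounts and $T$ queries per account. The answer depends on the defense's \emph{hidden design}, a secret parameter for every value of which the defense is lossless. For a finite teacher class $\cH$ and an $s$-bit design, the distiller attains bias $O(\sqrt{(\log|\cH|+s)/(KT)})$. Conversely, we construct teachers with responses of polylogarithmic length, identifiable from $O(\log KT)$ undefended accounts, and a noise coupling with an $\widetilde O(KT)$-bit design that forces bias $0.99$ on every distiller. With only $V$ possible responses, bias $O(\sqrt{V/T}/\log K)$ is attainable against every lossless defense, once $K$ is polynomially large in $T$ and the complexity of the class. For binary responses and fixed $T$, we show that this $1/\log K$ rate is optimal in the worst case.
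\end{abstract}

\section{Introduction}

A provider can limit the number of queries per account, but a distiller can open many accounts. Diao et al.~\cite{lads} proposed Lossless Anti-Distillation Sampling (\LADS{}) against this threat. \LADS{} reuses sampling noise across accounts and never within one. For $K$ accounts with $T$ queries each, their generalization bound changes from order $1/\sqrt{KT}$ to order $1/\sqrt T$ in unconditional generation. With $N$ semantic buckets, its estimation term has order $1/\sqrt{NT}$.

The two sides of this guarantee use different standards. The provider is lossless because its responses have the right law \emph{on average over the key}. The student is impaired because its training set is unrepresentative \emph{for the realized key}. The difference is plain in unconditional generation. A distiller can store the $T$ responses of one account and replay them to each of its own customers. It has learned little, but its service is identical to the provider's for $T$ accesses, and so is lossless in the same sense.

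Replay does not answer new queries. We therefore ask whether, in conditional generation, a lossless defense can stop the distiller from being nearly lossless too. We call the distance from the teacher to the averaged student the \emph{bias}. It equals the largest drop in expected score over all graders with scores in $[0,1]$. The provider may hold two kinds of secret: a \emph{key}, over which losslessness is averaged, and a \emph{hidden design}, for each value of which losslessness must hold. We average the student over the key as well, and hold the design fixed for both parties. Distillers are computationally unbounded throughout.

\medskip\noindent\textbf{Short designs leave the undefended rate intact.}
For a finite teacher class $\cH$ and any lossless defense with an $s$-bit design, a distiller with i.i.d.\ queries attains bias $O(\sqrt{(\log|\cH|+s)/(KT)})$ (Theorem~\ref{thm:short}). No assumption on buckets, smoothness or response length is needed. If $s=O(\log|\cH|)$ and $\log KT\lesssim\log|\cH|\lesssim KT$, this is the worst-case rate with no defense at all.

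\medskip\noindent\textbf{A long design can make the bias nearly maximal.}
We construct teachers with responses of polylogarithmic length that $O(\log KT)$ undefended accounts identify with high probability. We then give an exactly lossless noise coupling under which every $K$-account distiller has bias at least $1-\varepsilon$, on average over the teacher and the design (Theorem~\ref{thm:long}). For fixed $\varepsilon$ the design has $\widetilde O(KT)$ bits, which is optimal up to logarithmic factors when $K\gg\log KT$. The guarantee of \cite{lads} is an upper bound on a generalization gap. This one is a lower bound for all adaptive distillers, and it survives averaging over the key.

\medskip\noindent\textbf{Small response spaces have a logarithmic rate.}
Suppose there are $V$ possible responses and $K$ is polynomially large in $T$ and the complexity of $\cH$. Then one distiller attains bias $O(\sqrt{V/T}/\log K)$ against every lossless defense, without knowing which is in use (Theorem~\ref{thm:upper}). For a class with binary responses, we construct a defense that forces bias $\Omega(1/\log K)$ for each fixed $T$ (Theorem~\ref{thm:lower}). In this setting, bias $\varepsilon$ costs $\exp(\Theta(1/\varepsilon))$ accounts in the worst case. When $T$ grows, the two bounds differ by a factor $O(\sqrt{\min\{T,\log K\}})$.

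\section{Related Work}

\noindent\textbf{Anti-distillation.}
The multi-account model and the losslessness requirement are from \cite{lads}. Other defenses change the response law \cite{savani}, and their measured value depends on the distiller's budget and adaptivity \cite{libon,allouah}. The closest general limit we know is due to Ghazi, Manurangsi and Steinke~\cite[Theorem~4.1]{ghazi}. If responses are on average within total variation $\alpha$ of the teacher \emph{given the whole history}, then $n$ queries give risk $2(\alpha+\sqrt{\ln|\cH|/n})$. A lossless service can have $\alpha$ close to one, because the responses of one account can determine those of another. Our upper bounds concern bias and have no such term. The defenses in \cite{ghazi} perturb responses and use computational hardness. Ours are exactly lossless and need no hardness assumption.

\medskip\noindent\textbf{Averaged laws and unknown correlation.}
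Distortion-free watermarks are also defined by averaging over a key \cite{kuditipudi}. Sample amplification \cite{axelrod} and private sampling \cite{raskhodnikova} judge an algorithm by the averaged law of its output, as we do, but start from independent data. De Oliveira, Ishii and Lin~\cite{oliveira} study sources with known marginals and adversarial correlation. With two states and two actions, they show that using one source is optimal. Their payoff is linear in the decision rule. Bias is not, since errors made under different keys can cancel.

\medskip\noindent\textbf{Sources of the techniques.}
Theorem~\ref{thm:short} applies the progressive mixture estimator \cite{yang} to the defended transcript. The predictors in Theorem~\ref{thm:upper} are regular simulators in the sense of \cite{ttv}, and sequences of increasingly complex simulators appear in \cite{dwork}. The cancellation across scales follows the commutator estimates of real interpolation \cite{jrw}. To keep the predictors nonnegative, we combine it with the layerwise complexity bound of \cite{bartlett}. The hybrid argument of Theorem~\ref{thm:lower} is modeled on the logarithmic bound of Enflo, Lindenstrauss and Pisier for twisted Hilbert spaces \cite{elp}; see also \cite{kp}. It uses a randomized Rudin--Shapiro recursion \cite{rudin}. To our knowledge, the bias of a student under a lossless defense has not been bounded before.

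\section{Method}

We first define the model, then treat short designs, long designs and small response spaces. All proofs are in the appendices. The letters $c,C,C_0$, when used as constants, denote positive absolute constants.

\subsection{Problem Definition and Notation}

Let $\cQ$ and $\cX$ be finite query and response spaces, and let $\mu$ be a query distribution with full support. A \emph{model} $f$ assigns to each query $q$ a distribution $f(q)$ on $\cX$. The teacher belongs to a class $\cH$ of models. A \emph{service} is a randomized procedure that answers requests one at a time, at most $T$ per account. It may keep arbitrary state across accounts. We call all of its internal randomness the \emph{key}.

\medskip\noindent\textbf{Definition of a lossless defense.}
Accounts \emph{act separately} if the order of their requests is fixed and each chooses its queries from its own history and its own coins. A service is \emph{lossless for $f$} if, whenever accounts act separately, each account's transcript has the same law as under fresh sampling from $f$. This combines the distribution-preservation and independence properties of \cite{lads}.

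A \emph{lossless defense} is a family of services $(\mathsf S_{f,\sigma})_{f\in\cH,\sigma\in\Sigma}$ in which every $\mathsf S_{f,\sigma}$ is lossless for $f$. We call $\sigma$ the \emph{hidden design}. With its pseudorandom generator idealized as in \cite{lads}, \LADS{} is such a defense, and $\Sigma$ can be taken to be the set of possible bucket maps.

\medskip\noindent\textbf{Definition of the distiller and its bias.}
The distiller knows $\cH$, $\mu$ and the family of services, but not $f$, $\sigma$ or the key. It controls accounts $1,\dots,K$ and may choose each request using everything it has seen. It outputs a model $\hat f$. We define
\begin{equation}
\Bias(f,\sigma):=\E_{q\sim\mu}\,\TV\big(f(q),\,\E\hat f(q)\big),
\end{equation}
where the inner expectation is over the key and the distiller's coins. Equivalently,
\begin{equation}\label{eq:grader}
\Bias(f,\sigma)=\max_{u:\cQ\times\cX\to[0,1]}
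\Big\{\E_{q\sim\mu,\,x\sim f(q)}u(q,x)-\E\,\E_{q\sim\mu,\,x\sim\hat f(q)}u(q,x)\Big\}.
\end{equation}
Zero bias is the distribution-preservation property for the student. By convexity, the bias is at most the usual risk $\E\,\E_q\TV(f(q),\hat f(q))$. Our lower bounds therefore also hold for the risk. Our upper bounds concern only the averaged student.

\subsection{A Warm-up Case: Defenses with a Short Design}

When there are few designs, the distiller can learn to predict the service itself. Its next response can be predicted even when the teacher cannot be identified, and losslessness makes that response correct on average.

\begin{theorem}[Undefended Rate under a Short Design]\label{thm:short}
Fix a lossless defense with $\cH$ and $\Sigma$ finite, and let $d=\ln(|\cH||\Sigma|)$.
\begin{enumerate}
\item A distiller that sends i.i.d.\ queries from $\mu$, in any fixed order of accounts, attains
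\[
\Bias(f,\sigma)\le\sqrt{\frac{d}{2KT}}\qquad\text{for all }(f,\sigma).
\]
\item Fix an adaptive user strategy with $T$ queries. A distiller that runs it on each of its accounts in turn can build a student service such that, for all $(f,\sigma)$, the user's averaged transcript law is within total variation $\sqrt{d/(2K)}$ of its law under $f$.
\end{enumerate}
Conversely, for every integer $n$ with $5\ln(4KT)\le n\le KT$, there is a class of $2^n$ teachers with binary responses on which, with no defense, every distiller has bias at least $\frac18\sqrt{n/(KT)}$ for some teacher.
\end{theorem}

In the first part all $KT$ responses count, however strongly they are coupled. The second part covers whole sessions, so the student also has the independence property approximately. To force constant bias when $\log|\cH|\ll KT$, a defense needs a design of $\Omega(KT)$ bits. This applies to \LADS{} with any family of bucket maps.

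\subsection{A Defense That Biases Every Student}

We next show that a design of about this length can suffice.

\begin{theorem}[Nearly Maximal Bias under a Long Design]\label{thm:long}
Let $K,T\ge1$, $\varepsilon\in(0,1)$ and $\Lambda=\log(2KT/\varepsilon)$. There are a class $\cH$, a query distribution and a lossless defense with the following properties.
\begin{enumerate}
\item Queries have $O(\Lambda)$ bits and responses have $O(\varepsilon^{-4}\Lambda^2)$ bits. Moreover, $\log|\cH|=O(T\Lambda)$ and $\log|\Sigma|=O(\varepsilon^{-4}KT\Lambda^2)$.
\item With no defense, $O(\log(2KT))$ accounts identify any teacher in $\cH$ with probability at least $1-\varepsilon$.
\item Under the defense, every distiller with $K$ accounts satisfies
\[
\E_{f,\sigma}\,\Bias(f,\sigma)\ge1-\varepsilon,
\]
where $f$ and $\sigma$ are independent and uniform.
\end{enumerate}
Like \LADS{}, the defense chooses only the sampling noise, and it does so without reference to the teacher.
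\end{theorem}

The teacher places one informative token among many random ones. The defense turns some of the random tokens into decoys, which depend on the query just as the informative token does and are shared by all accounts. Each decoy satisfies a secret equation determined by $\sigma$. The other random tokens violate their equations, so the total number of satisfied equations has the correct law. These compensating tokens are drawn separately for each account and are of no use on a new query.

The student cannot tell the informative token from the decoys. If it copies few of them, it usually omits the informative token. If it copies many, it satisfies too many equations, because it cannot reproduce the compensation. One grader detects both failures for all keys.

\subsection{The Logarithmic Rate for Small Response Spaces}

The preceding defense uses a response space that grows with $K$. Some growth is necessary. Let $V=|\cX|$, and view models as functions $\cQ\to\R^V$. For a set $A$ of such functions and a distribution $\nu$ on $\cQ$, define
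\[
w_\nu(A):=\E\sup_{g\in A}\sum_q\sqrt{\nu(q)}\;\gamma_q\cdot g(q),
\qquad
\Gamma:=\max\Big\{1,\ \sup_\nu w_\nu(\cH\cup-\cH)\Big\},
\]
where the $\gamma_q$ are independent standard Gaussian vectors. The parameter $\Gamma$ is the Gaussian analogue, for the teacher class, of the constant in the scaling $\mathfrak R_n\le C/\sqrt n$ used in \cite{lads}. A finite class has $\Gamma\le\sqrt{2\ln(2|\cH|)}$.

\begin{theorem}[One Distiller for All Lossless Defenses]\label{thm:upper}
Let $\cH$ be any class, finite or infinite, and suppose $K\ge(C_0\Gamma T)^{16}$. There is a distiller, depending only on $\cH,\mu,K,T$ and using its accounts in turn, whose bias against every service that is lossless for some $f\in\cH$ is at most
\[
\frac{C}{\log K}\sqrt{\frac VT}.
\]
\end{theorem}

Each account repeats one random query $T$ times. The distiller fits $L\asymp\log K$ predictors with geometrically spaced regularization strengths and averages them. We show that their bias vectors are nearly orthogonal and have total squared length $O(1/T)$. Their average therefore has length $O(1/(L\sqrt T))$. For fixed $V$ and $\Gamma$, the bias tends to zero even with one query per account. The next result shows that the slow rate is unavoidable.

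\begin{theorem}[Logarithmic Lower Bound]\label{thm:lower}
For all $K,T\ge1$, there are a class of at most $257KT^3$ teachers with binary responses, a query distribution and a lossless defense such that every distiller satisfies
\[
\max_{f,\sigma}\Bias(f,\sigma)\ge
\frac{c}{\log(2KT)\,\sqrt{T\min\{T,\log(2KT)\}}}.
\]
\end{theorem}

The class consists of noisy parities and a fair coin. A distiller with small bias must copy a parity when it sees one. We write the fair coin as a lossless mixture of simple patterns and the negation of a pattern twice as complex. To remain unbiased, a distiller that copies the simple patterns must also copy the complex one. After $O(\log KT)$ doublings, it would have to copy a uniformly random function.

Let $\mathsf B(K,T)$ be the supremum of $\inf_{\text{distiller}}\sup_{f,\sigma}\Bias(f,\sigma)$ over all classes of at most $257KT^3$ teachers with binary responses, all query distributions and all lossless defenses. These classes have $\Gamma=O(\sqrt{\log(2KT)})$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following.

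\begin{corollary}[Worst-Case Bias for Binary Responses]\label{cor:rate}
If $K\ge CT^{17}$, then
\[
\frac{c}{\sqrt{\min\{T,\log K\}}}\cdot\frac1{\sqrt T\log K}
\ \le\ \mathsf B(K,T)\ \le\ \frac{C}{\sqrt T\log K}.
\]
In particular, $\mathsf B(K,T)=\Theta(1/\log K)$ for every fixed $T$.
\end{corollary}

\noindent\textbf{Scope of the guarantees.}
The teachers in our lower bounds are synthetic and depend on $K$ and $T$. The grader that witnesses the bias may depend on the design. If the design is averaged out too, it becomes part of the key and Theorem~\ref{thm:short} applies with $|\Sigma|=1$. We do not claim that our distillers are efficient. Our results are therefore consistent with the losses that \cite{lads} measured for ordinary fine-tuning.

\section{Conclusion and Future Work}

We applied one standard of fidelity to both the provider and the student. Under it, cross-account coupling with a short design leaves the $1/\sqrt{KT}$ rate available on every finite class. A design of about $KT$ bits can force nearly maximal bias on a suitable class. With binary responses and fixed $T$, the worst-case rate is $1/\log K$. The dependence on $T$ in Corollary~\ref{cor:rate} remains open by a factor $\sqrt{\min\{T,\log K\}}$. It would also be useful to know the least response length that permits constant bias, and whether decoys of the kind in Theorem~\ref{thm:long} exist for trained language models.

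\appendix

\section{Proof of Theorem~\ref{thm:short}}

\textbf{Step 1: Single responses.}
Let $m=KT$, and let $Z_j=(q_j,x_j)$ be the $j$-th query and response. Write $P_{f,\sigma}$ for the law of $(Z_1,\dots,Z_m)$, and $\bar P$ for the uniform mixture of these laws. The distiller outputs
\[
\hat f(q):=\frac1m\sum_{j=1}^m\bar P(x_j\in\cdot\mid Z_{<j},\,q_j=q).
\]
Fix $(f,\sigma)$ and put $P=P_{f,\sigma}$. Since $\bar P\ge e^{-d}P$, we have $\KL(P\|\bar P)\le d$. Under both laws, $q_j$ has law $\mu$ and is independent of $Z_{<j}$. The chain rule gives
\[
\sum_{j=1}^m\E_{q\sim\mu}\,\E_{Z_{<j}\sim P}\,
\KL\big(P(x_j\in\cdot\mid Z_{<j},q_j=q)\,\big\|\,\bar P(x_j\in\cdot\mid Z_{<j},q_j=q)\big)\le d.
\]
By the same independence and by losslessness,
\[
\E_{Z_{<j}\sim P}\,P(x_j\in\cdot\mid Z_{<j},q_j=q)=P(x_j\in\cdot\mid q_j=q)=f(q).
\]
Joint convexity of $\KL$ now yields $\E_q\KL(f(q)\|\E\hat f(q))\le d/m$. Part~1 follows from the inequalities of Pinsker and Jensen.

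\medskip\noindent\textbf{Step 2: Whole sessions.}
Now let $Z_k$ be the whole transcript of account $k$, and define $P$ and $\bar P$ for $(Z_1,\dots,Z_K)$ as before. The student draws $k$ uniformly from $[K]$. It answers with the conditional law under $\bar P$ of account $k$'s next response, given $Z_{<k}$ and the new user's history and query.

The law of the user's next query given its history is the same for every $(f,\sigma)$. The new transcript therefore has conditional law $\bar P(Z_k\in\cdot\mid Z_{<k})$. By losslessness, $\E\,P(Z_k\in\cdot\mid Z_{<k})$ is the user's transcript law under $f$. The chain rule and joint convexity bound the divergence from this law to the student's averaged law by $d/K$. Pinsker's inequality gives part~2.

\medskip\noindent\textbf{Step 3: The undefended lower bound.}
Let $\mu$ be uniform on $\cQ=\F_2^n$, let $\cX=\{\pm1\}$, and write $\chi_s(q)=(-1)^{s\cdot q}$. Identify a model with its mean function, so that the bias is $\frac12\|\E\hat f-f\|_{L^1(\mu)}$. Take the teachers $a\chi_s$, $s\in\F_2^n$, where $a^2=n/(4KT)$.

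Let $\E_s$ refer to teacher $a\chi_s$, and $\E_0$ to fair coins. For any adaptive distiller, the likelihood ratio $\prod_j(1+a\chi_s(q_j)x_j)$ has second moment at most $(1+a^2)^{KT}\le e^{n/4}$ under $\E_0$. By Cauchy--Schwarz and Parseval,
\[
2^{-n}\sum_s\E_s\ip{\hat f}{\chi_s}
\le e^{n/8}\Big(2^{-n}\,\E_0\sum_s\ip{\hat f}{\chi_s}^2\Big)^{1/2}
\le e^{n/8}2^{-n/2}\le e^{-n/5}\le\frac1{4KT}\le\frac a2 .
\]
Hence $\ip{a\chi_s-\E_s\hat f}{\chi_s}\ge a/2$ for some $s$, and the bias for that teacher is at least $a/4$. \qed

\section{Proof of Theorem~\ref{thm:long}}

\subsection{The Teachers}

Choose a prime $p\in[17/\varepsilon,36/\varepsilon]$, and put $\ell=p^4\lceil\ln(eT)\rceil$. Let $n$ be the least integer with $p^n\ge(p\ell KT)^2$, and let $\F$ be the field of order $p^n$. Then $n=O(\log(2KT))$ and $\log|\F|=O(\Lambda)$. We identify $\F$ with $\F_p^n$ and write $q\cdot w\in\F_p$ for the dot product.

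Queries are uniform on $\F$. A response consists of a \emph{header} $r\in\F$ and $\ell$ \emph{tokens} $(c_i,y_i)\in\F\times\F_p$. We call $c_i$ the \emph{label} of the token. A teacher is indexed by two polynomials $g_1,g_2$ over $\F$ of degree at most $T$. On query $q$, it draws $r\in\F$ and $I\in[\ell]$ uniformly. Position $I$ receives the \emph{planted token} $(g_1(r),\,q\cdot g_2(r))$, and the other positions receive independent uniform tokens. Thus the sampling noise consists of $r$, $I$ and the other tokens. There are $p^{2n(T+1)}$ pairs $(g_1,g_2)$.

For part~2, take two distinct pairs. They agree at no more than $T$ headers. At any other header, their planted tokens agree with probability at most $1/p$ over $q$. A response of the first teacher to a uniform query therefore contains the planted token of the second with probability at most
\[
\frac T{|\F|}+\frac1p+\frac\ell{|\F|}\le\frac2p\le p^{-1/2}.
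\]
After $10nT$ independent queries, some wrong pair remains consistent with probability at most $p^{2n(T+1)-5nT}\le1/p\le\varepsilon$. So $10n$ accounts suffice.

\subsection{The Defense}

A design specifies a function $\sigma:\F^2\to\F$. We take a polynomial of degree less than $\ell(KT+1)$ over the field of order $|\F|^2$, followed by a fixed linear surjection onto $\F$. A uniform design then has uniform, $\ell(KT+1)$-wise independent values, and $\log|\Sigma|=2\ell(KT+1)\log|\F|$. This completes part~1.

For each access index $t\in[T]$, the key contains the following independent uniform variables: a header $r_t$, a position $I_t$, and, for each $i\ne I_t$, an offset $e_{t,i}\in\F_p$, a shared label $c_{t,i}$, and a private label $c_{t,i,k}$ for every account $k$. The $t$-th response of account $k$, on query $q$, has header $r_t$ and the planted token at position $I_t$. At each position $i\ne I_t$ it has the token
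\[
\big(c,\ q\cdot\sigma(r_t,c)+e_{t,i}\big),\qquad
c=\begin{cases}c_{t,i}&\text{if }e_{t,i}=0,\\ c_{t,i,k}&\text{otherwise.}\end{cases}
\]

Fix $\sigma$ and an account. Given $r_t$, $I_t$ and the account's earlier history, the pairs $(c,e_{t,i})$ are independent and uniform. For every $q$, the map from such a pair to its token is a bijection. The service is therefore lossless.

\subsection{The Grader}

Given $q$ and a response with header $r$, call a token $(c,y)$ a \emph{hit} if $y=q\cdot\sigma(r,c)$. The response \emph{passes} if
\begin{enumerate}
\item[(a)] its labels are distinct;
\item[(b)] it contains the token $(g_1(r),q\cdot g_2(r))$;
\item[(c)] it has at most $\ell/p+\ell/p^2$ hits.
\end{enumerate}
This grader depends on the teacher and the design, but not on the key.

The teacher always satisfies (b), and it violates (a) with probability at most $\ell^2/|\F|\le1/p$. Its number of hits is at most one plus a $\mathrm{Bin}(\ell-1,1/p)$ variable. Violating (c) requires a deviation of at least $\ell/(2p^2)$ from the mean. By Chebyshev's inequality, this has probability at most $4p^3/\ell\le4/p$. So the teacher passes with probability at least $1-5/p$. By \eqref{eq:grader}, the next lemma gives $\E_{f,\sigma}\Bias\ge1-17/p\ge1-\varepsilon$, which is part~3.

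\begin{lemma}
For a uniform teacher and design, the response of any distiller's student to a fresh uniform query passes with probability at most $12/p$.
\end{lemma}

\begin{proof}
Training and grading together evaluate $\sigma$ at no more than $\ell(KT+1)$ adaptively chosen points. We may therefore replace $\sigma$ by a uniformly random function without changing the probability.

\medskip\noindent\textbf{Step 1: Side information.}
Let $C_t=\{I_t\}\cup\{i\ne I_t:e_{t,i}=0\}$. Set $(c_{t,I_t},w_{t,I_t})=(g_1(r_t),g_2(r_t))$, and set $w_{t,i}=\sigma(r_t,c_{t,i})$ for the other $i\in C_t$. At access $t$, an account with query $q'$ sees the token $(c_{t,i},q'\cdot w_{t,i})$ at each position $i\in C_t$.

Let $J$ consist of the distiller's coins and, for every $t$, the header $r_t$, the set $C_t$, the pairs $(c_{t,i},w_{t,i})$ for $i\in C_t$, and the offsets and the $K$ private labels for $i\notin C_t$. Call $J$ \emph{regular} if the headers are distinct and, for each $t$, the labels listed for $t$ are distinct and $\ell/(2p)\le|C_t|\le2\ell/p$.

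At most $\ell K$ labels are listed for each $t$, and $|C_t|-1$ has law $\mathrm{Bin}(\ell-1,1/p)$. By union bounds and Hoeffding's inequality, $J$ is irregular with probability at most
\[
\frac{T^2+T(\ell K)^2}{2|\F|}+2Te^{-\ell/(8p^2)}\le\frac1{p^2}+2e^{-p^2/8}.
\]
The test query $q$ is zero or an $\F_p$-multiple of a training query with probability at most $pKT/|\F|\le1/p^2$. We discard these events, whose total probability is at most $2/p$.

\medskip\noindent\textbf{Step 2: What remains hidden.}
Let $\sigma^\circ$ be the restriction of $\sigma$ to the complement of $\{(r_t,c_{t,i}):t\in[T],\,i\in C_t\}$. Fix distinct headers, a further point $r$, and the values of all $(I_t,C_t)$. The values of $g_1$ and $g_2$ at these $T+1$ points are independent and uniform. Hence the labels in $J$ are independent and uniform. Given labels that are distinct for each $t$, the vectors $w_{t,i}$, the values of $\sigma^\circ$, and $g_1(r)$ are independent and uniform. The offsets in $J$ are independent and uniform on the nonzero elements.

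None of these laws depends on which element of $C_t$ is $I_t$. Also, $I_t$ is uniform on $C_t$ given $C_t$. So, given a regular $J$, the variables $I_1,\dots,I_T$, $g_1(r)$ and $\sigma^\circ$ are independent. Each $I_t$ is uniform on $C_t$, and the last two are uniform.

The training transcript is a function of $J$ and $\sigma^\circ$. Each private label is used in at most one response. Conditioning on the transcript therefore imposes at most one linear equation on each value of $\sigma^\circ$, and its coefficient vector is a training query. This holds for adaptive queries too, because the transcript fixes them.

Now condition on $J$, the transcript, the test query $q$ and the student's response. The laws of $I_t$ and $g_1(r)$ are unchanged. Since $q$ is nonzero and is not a multiple of a training query, the values $q\cdot\sigma^\circ(\cdot)$ are independent and uniform on $\F_p$.

\medskip\noindent\textbf{Step 3: The student's response.}
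We may assume that its labels are distinct. If its header $r$ is not among the $r_t$, then (b) holds with probability at most $\ell/|\F|\le1/p$.

Suppose its header is $r_t$. Let $D$ be the number of $i\in C_t$ for which it contains $(c_{t,i},q\cdot w_{t,i})$. Then (b) holds with probability $D/|C_t|$, which is at most $10/p$ if $D\le5\ell/p^2$.

Suppose instead that $D>5\ell/p^2$. At least $D-1$ of these tokens are hits. At least $\ell-|C_t|$ other tokens have labels outside $\{c_{t,i}:i\in C_t\}$, and they are hits independently with probability $1/p$. The number of hits thus dominates $D-1+\mathrm{Bin}(\ell-|C_t|,1/p)$. This variable has variance at most $\ell/p$ and mean at least
\[
\frac{5\ell}{p^2}-1+\frac\ell p-\frac{2\ell}{p^2}\ge\frac\ell p+\frac{2\ell}{p^2}.
\]
By Chebyshev's inequality, (c) holds with probability at most $p^3/\ell\le1/p$.

In every case the conditional probability of passing is at most $10/p$. Adding the discarded events proves the lemma.
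\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Write $|\cdot|$ for the Euclidean norm on $\R^V$. For functions $\cQ\to\R^V$, let $\ip{g}{g'}=\E_{q\sim\mu}\,g(q)\cdot g'(q)$, with norm $\|\cdot\|$. Let $\Pi$ be the Euclidean projection onto the probability simplex. Applied pointwise, it is the projection in $\|\cdot\|$ onto the set of models.

We use two standard facts about centered Gaussian processes \cite[Chapter~7]{vershynin}. The Sudakov--Fernique inequality states that $\E\sup X\le\E\sup Y$ if $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$. Sudakov's minoration implies that a set $A$ contains a $\delta$-net in $\|\cdot\|$ of size at most $\exp(Cw_\mu(A)^2/\delta^2)$.

\subsection{A Test Class Closed under Projection}

\begin{lemma}\label{lem:class}
There is a compact symmetric convex set $B\supseteq\cH$ of functions $g:\cQ\to\R^V$ with $|g(q)|\le1$, such that $w_\nu(B)\le3\Gamma$ for all $\nu$, and $\Pi(\lambda g)\in6(1+\lambda)B$ for all $g\in B$ and $\lambda\ge0$.
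\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $\Pi_s$ be the projection onto the nonnegative vectors with sum $s$. It is $1$-Lipschitz, and $\Pi_s z$ has coordinates $(z_x-\tau)_+$ for a threshold $\tau$. These coordinates are nondecreasing in $s$ and sum to $s$. Hence
\[
|\Pi_sz-\Pi_{s'}z'|\le|z-z'|+|s-s'|.
\]
For a set $A$, let $A^+=\{\Pi_sg:g\in A,\ s\in[0,1]\}$. Let $G$ be the process defining $w_\nu$, and let $\gamma$ be an independent standard Gaussian. Comparing $G(\Pi_sg)$ with $\sqrt2(G(g)+s\gamma)$ gives $w_\nu(A^+)\le\sqrt2(w_\nu(A)+1)$.

Define an increasing sequence of sets by
\[
B_0=\mathrm{conv}(\cH\cup-\cH),\qquad
B_{j+1}=\mathrm{conv}\big(B_0\cup\tfrac16B_j^+\cup-\tfrac16B_j^+\big).
\]
Each of the three sets in the union contains zero, so the width of the union is at most the sum of their widths. Thus $w_\nu(B_{j+1})\le\Gamma+\frac12(w_\nu(B_j)+1)$, and $w_\nu(B_j)\le3\Gamma$ by induction.

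Let $B$ be the closure of $\bigcup_jB_j$. It has the stated width and pointwise bounds, and $B^+\subseteq6B$. For $\lambda\ge1$ we have $\Pi(\lambda g)=\lambda\Pi_{1/\lambda}g\in6\lambda B$. For $\lambda<1$ we have $\lambda g\in B$, so $\Pi(\lambda g)\in6B$.
\end{proof}

Define the seminorm $\|z\|_*:=\max_{g\in B}\ip zg$.

\subsection{The Collected Data}

For $k=1,\dots,K$ in turn, account $k$ draws $q_k\sim\mu$ and submits it $T$ times. Let $y_k\in\R^V$ be the empirical distribution of its responses. Put
\[
\hat b(q):=\frac1K\sum_k\frac{\mathbf 1\{q_k=q\}}{\mu(q)}\,y_k,
\qquad\text{so that}\qquad
\ip{\hat b}g=\frac1K\sum_ky_k\cdot g(q_k).
\]
Losslessness gives $\E[y_k\mid q_k]=f(q_k)$, and hence $\E\hat b=f$.

\begin{lemma}\label{lem:data}
Suppose $K\ge\Gamma^2$. There is a random model $b$ with $\E\|b-f\|^2\le1/T$ such that $\eta:=\|\hat b-b\|_*$ satisfies $\eta\le2$ and $\E\eta\le C\sqrt\Gamma K^{-1/4}$.
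\end{lemma}

\begin{proof}
Let $b_k(q)$ be the expectation of $y_k$ given the first $k-1$ transcripts and $q_k=q$. Put $b=\frac1K\sum_kb_k$. The query $q_k$ is independent of those transcripts, so Jensen's inequality and losslessness give
\[
\E|b_k(q)-f(q)|^2\le\E\big[\,|y_k-f(q)|^2\mid q_k=q\big]\le1/T.
\]
The first claim follows by convexity.

For $g\in B$, the quantity $\ip{\hat b-b}g$ is an average of $K$ martingale differences bounded by $2$. In particular, $\eta\le2$. Let $\delta=\sqrt\Gamma K^{-1/4}\le1$, and take a $\delta$-net of $B$ of size at most $\exp(C\Gamma^2/\delta^2)$. By the Azuma--Hoeffding inequality, the expected maximum of $\ip{\hat b-b}g$ over the net is at most $C\Gamma/(\delta\sqrt K)=C\delta$.

It remains to treat $A=\{z\in2B:\|z\|\le\delta\}$. For $z\in A$ we have $\ip{\hat b-b}z\le\delta+\frac1K\sum_k|z(q_k)|$. The queries are i.i.d., so symmetrization with standard Gaussians $\gamma_k$ gives
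\[
\E\sup_{z\in A}\frac1K\sum_k|z(q_k)|
\le\delta+C\,\E\sup_{z\in A}\frac1K\sum_k\gamma_k|z(q_k)|
\le\delta+\frac{C\,\E w_\nu(2B)}{\sqrt K}.
\]
Here $\nu$ is the empirical query distribution, and the last step is the Sudakov--Fernique inequality. The final term is at most $6C\Gamma/\sqrt K\le6C\delta$.
\end{proof}

\subsection{Averaging across Scales}

For $\lambda>0$, let $f_\lambda$ be the unique minimizer in
\[
\Phi(\lambda):=\min_{\text{models }\phi}\big\{\|\phi\|^2+\lambda^2\|\hat b-\phi\|_*^2\big\}.
\]
Put $L=\lfloor\frac1{16}\log_2K\rfloor$, $\lambda_i=2^i\sqrt T$ and $\rho_i=\lambda_i\|\hat b-f_{\lambda_i}\|_*$. The distiller outputs the model
\[
\hat f:=\frac1L\sum_{i=1}^Lf_{\lambda_i}.
\]
We have $4^L\le K^{1/8}$. For large enough $C_0$, the hypothesis on $K$ and Lemma~\ref{lem:data} therefore give $L\ge1$ and
\begin{equation}\label{eq:eta}
4\lambda_L^2\,\E\eta\le1/T.
\end{equation}

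\noindent\textbf{Step 1: The residuals have small total energy.}
Using $f_{\lambda_i}$ as a candidate at scale $\lambda_{i-1}$ gives $\Phi(\lambda_{i-1})\le\Phi(\lambda_i)-\frac34\rho_i^2$. Using $b$ as a candidate gives $\Phi(\lambda_L)\le\|b\|^2+\lambda_L^2\eta^2$. Since $f\in B$, every model $\phi$ satisfies
\[
\|\phi\|^2\ge2\ip\phi f-\|f\|^2\ge2\ip bf-\|f\|^2-2\eta-2\|\hat b-\phi\|_*.
\]
As $Tz^2-2z\ge-1/T$ for real $z$, it follows that $\Phi(\lambda_0)\ge2\ip bf-\|f\|^2-2\eta-1/T$. Telescoping and using $\eta\le2$, we obtain
\[
\frac34\sum_{i=1}^L\rho_i^2\le\|b-f\|^2+4\lambda_L^2\eta+\frac1T.
\]
Lemma~\ref{lem:data} and \eqref{eq:eta} give $\sum_i\E\rho_i^2\le4/T$. Thus the numbers $\alpha_i:=\E\rho_i+1/\lambda_i$ satisfy
\begin{equation}\label{eq:energy}
\sum_{i=1}^L\alpha_i^2\le\frac8T+\frac2{3T}\le\frac9T.
\end{equation}

\noindent\textbf{Step 2: The biases are nearly orthogonal.}
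Let $u_i=\E f_{\lambda_i}-f$. Since $\E\hat b=f$,
\[
\|u_i\|_*=\|\E(f_{\lambda_i}-\hat b)\|_*\le\alpha_i/\lambda_i.
\]
Every subgradient of $\|\cdot\|_*$ lies in $B$. The optimality condition for $f_{\lambda_i}$ therefore provides $g\in B$ with
\[
\ip{f_{\lambda_i}-\lambda_i\rho_ig}{\phi-f_{\lambda_i}}\ge0\qquad\text{for all models }\phi.
\]
This says that $f_{\lambda_i}=\Pi(\lambda_i\rho_ig)$, which lies in $6(1+\lambda_i\rho_i)B$ by Lemma~\ref{lem:class}. Taking expectations and subtracting $f\in B$ gives $u_i\in7\lambda_i\alpha_iB$. For $i\le j$ we conclude that
\[
|\ip{u_i}{u_j}|\le7\lambda_i\alpha_i\|u_j\|_*\le7\cdot2^{i-j}\alpha_i\alpha_j.
\]

\noindent\textbf{Step 3: Combining.}
The symmetric matrix $(2^{-|i-j|})$ has row sums at most $3$. By \eqref{eq:energy},
\[
\Big\|\sum_iu_i\Big\|^2\le21\sum_i\alpha_i^2\le\frac{189}T.
\]
Therefore the bias is at most $\frac{\sqrt V}2\|\E\hat f-f\|\le\frac7L\sqrt{V/T}$. \qed

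\section{Proof of Theorem~\ref{thm:lower}}

Put
\[
n=\lceil\log_2(KT^3)\rceil+7,\qquad
a=\max\Big\{\frac1{4T},\ \frac1{20\sqrt{Tn}}\Big\}\le\frac14.
\]
Let $\mu$ be uniform on $\cQ=\F_2^n$, let $\cX=\{\pm1\}$, and identify models with their mean functions. Take $\cH=\{0\}\cup\{a\chi_s:s\in\F_2^n\}$, where $\chi_s(q)=(-1)^{s\cdot q}$. Then $|\cH|\le257KT^3$. We show that every distiller has bias at least $a/(40n)$ for some teacher and design, which implies the theorem.

\subsection{Response Rules That Are Linear in a Pattern}

A \emph{pattern} is a function $v:\cQ\to\{\pm1\}$. Given the history $(q_1,x_1),(q_2,x_2),\dots$ of one account, define
\[
\Psi_0^v=v,\qquad
\Psi_t^v(z)=\Psi_{t-1}^v(z)+a\,x_t\,\Psi_{t-1}^v(z+q_t),\qquad
W_t^v=1+\Psi_t^v(0)-v(0).
\]
For a fixed history, $W_t^v-1$ is linear in $v$. A history of length $t$ is \emph{safe for $v$} if $\|\Psi_j^v-v\|_\infty\le1/2$ for all $j\le t$.

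After a safe history of length $t$, \emph{rule $v$} answers query $q$ with a random sign of mean $a\Psi_t^v(q)/W_t^v$. This is well defined, since $W_t^v\ge1/2$ and the mean has absolute value at most $3a<1$. Each answer has probability $W_{t+1}^v/(2W_t^v)$.

For $v=\chi_s$, induction gives $\Psi_t^v=W_t^v\chi_s$. Rule $\chi_s$ is therefore fresh sampling from the teacher $a\chi_s$.

\subsection{The Defense}

A design is a tuple $\sigma=(v_1,\dots,v_6)$ of patterns with $\sum_jv_j=0$. For a teacher $a\chi_s$, the service ignores $\sigma$ and samples afresh. For the teacher $0$, it draws one uniform index $j\in[6]$, shared by all accounts. It serves each account by rule $v_j$, with fresh coins, while that account's history is safe for all six patterns. After that it serves the account with fair coins.

Let $\tau$ be the first time at which an account's history is unsafe for one of the patterns. It is a function of the history alone. Given $j$, the response probabilities along a history of length $t$ multiply to $2^{-t}W_{t\wedge\tau}^{v_j}$. By linearity, their average over $j$ is $2^{-t}$. The service is therefore exactly lossless, including for adaptive queries.

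\begin{lemma}\label{lem:safe}
Fix at most six patterns. Suppose a service follows the rule of one of them as long as all histories are safe for all of them. Against any distiller, some history becomes unsafe with probability at most $\beta:=a/(40n)$.
\end{lemma}

\begin{proof}
If $a=1/(4T)$, then $\|\Psi_t^v-v\|_\infty\le(1+a)^T-1<1/2$ for every history and pattern.

Otherwise $a^2T=1/(400n)$. Stop the interaction when some history first becomes unsafe. Fix an account, one of the patterns $v$, and a point $z$. The process $\Psi_t^v(z)$ has at most $T$ increments, each of absolute value at most $3a/2$. Given the entire interaction so far and the current request, an increment has mean at most $(3a/2)(3a)$ in absolute value. The total drift is thus at most $9a^2T/2\le1/4$. By the maximal Azuma--Hoeffding inequality, the martingale part reaches absolute value $1/4$ with probability at most
\[
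2\exp\big(-1/(72a^2T)\big)\le2e^{-5n}.
\]
A union bound gives the failure probability $12K2^ne^{-5n}$. Since $a\ge1/(4T)$ and $KT\le2^n/128$, its ratio to $\beta$ is at most $15n4^ne^{-5n}\le1$.
\end{proof}

\subsection{The Hybrid Argument}

Fix a distiller, and put $\delta=2\max_{f,\sigma}\Bias(f,\sigma)+2\beta$. For a pattern $v$, consider the auxiliary service that serves each account by rule $v$ while its history is safe for $v$, and with fair coins afterwards. This service need not be lossless. Let $m(v):\cQ\to[-1,1]$ be the distiller's expected output against it.

The teacher $a\chi_s$ and the auxiliary service for $\chi_s$ can be coupled to agree until a history becomes unsafe. So can the defended teacher $0$, given index $j$, and the auxiliary service for $v_j$. Lemma~\ref{lem:safe} therefore gives, for every $s$ and every design,
\begin{equation}\label{eq:linear}
\|m(\chi_s)-a\chi_s\|_{L^1(\mu)}\le\delta,\qquad
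\Big\|\sum_{j=1}^6m(v_j)\Big\|_{L^1(\mu)}\le6\delta.
\end{equation}

For $0\le i\le n$, define a distribution $\mathcal D_i$ on patterns as follows. Split $\cQ$ into $2^i$ subcubes by fixing the first $i$ coordinates. On each subcube, independently choose a uniform parity of the other coordinates and multiply it by a uniform sign. Put
\[
\kappa_i:=\E_{v\sim\mathcal D_i}\ip{m(v)}v.
\]

\noindent\textbf{Step 1: The first level.}
The first inequality in \eqref{eq:linear} gives $\ip{m(\chi_s)}{\chi_s}\ge a-\delta$. Apply the second to the design with three copies each of $\chi_s$ and $-\chi_s$. It gives $\ip{m(-\chi_s)}{-\chi_s}\ge a-3\delta$. Hence $\kappa_0\ge a-2\delta$.

\medskip\noindent\textbf{Step 2: From one level to the next.}
Let $i<n$, and draw $v_1,v_2$ independently from $\mathcal D_i$. Let $\xi$ be the parity of coordinate $i+1$, multiplied by an independent uniform sign. Define
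\[
v_3=\xi v_1,\qquad v_4=-\xi v_2,\qquad v=\tfrac12(v_1+v_2+v_3+v_4).
\]
Both $v_3$ and $v_4$ have law $\mathcal D_i$. The function $v$ equals $v_1$ where $\xi=1$ and $v_2$ where $\xi=-1$. So $v$ is a pattern with law $\mathcal D_{i+1}$, as is $-v$, and $(v_1,v_2,v_3,v_4,-v,-v)$ is a design.

Multiplying $v_1,v_2,\xi$ by any signs $s_1,s_2,s_3$ preserves their joint law. It multiplies $v_1,\dots,v_4$ by $s_1$, $s_2$, $s_1s_3$ and $s_2s_3$. For any $j\ne j'$, some choice of signs fixes $v_j$ and negates $v_{j'}$. Hence $\E[v_{j'}\mid v_j]=0$, and $\E[v\mid v_j]=v_j/2$. Testing the second inequality of \eqref{eq:linear} against $v$ and taking expectations gives
\[
6\delta\ge\sum_{j=1}^4\E\ip{m(v_j)}v+2\,\E\ip{m(-v)}v=2\kappa_i-2\kappa_{i+1}.
\]
Thus $\kappa_{i+1}\ge\kappa_i-3\delta$.

\medskip\noindent\textbf{Step 3: The last level.}
Under $\mathcal D_n$, the $2^n$ values of $v$ are independent uniform signs. Given its coins, the distiller has at most $2^{KT}$ possible outputs, one for each string of responses. For each fixed output $\phi$, the variable $\ip\phi v$ is sub-Gaussian with variance proxy $2^{-n}$. Bounding the actual output by the best of these gives
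\[
\kappa_n\le\sqrt{\frac{2KT\ln2}{2^n}}\le\frac1{8T}\le\frac a2.
\]

\noindent\textbf{Step 4: Combining.}
The three steps give $a-(3n+2)\delta\le a/2$, so $\delta\ge a/(10n)$. Therefore
\[
\max_{f,\sigma}\Bias(f,\sigma)=\frac\delta2-\beta\ge\frac a{40n},
\]
which proves Theorem~\ref{thm:lower}. \qed

\end{document}
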